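# Adaptive Quasi-Random Restarts with Unknown Basin Radius: the Optimal Constant for Sparse Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarting a local optimizer is a basic tool of Multi-Modal Optimization (MMO). Schoenauer, Teytaud and Teytaud proved that quasi-random restarts find all optima in $[0,1]^D$ within $O(\epsilon^{-D})$ runs, provided that a run with small step-size returns an optimum whenever it starts within distance $\epsilon$ of it. We study the constant in this bound, in the same model, for any monotone norm and small $\epsilon$. Let $N(\epsilon)$ be the covering number of the domain and $K$ the number of optima. We give a randomized adaptive strategy that knows neither $\epsilon$, nor $K$, nor the admissible step-size. Its expected number of restarts is at most $2.59\,N(\epsilon)$ for every $K$. When $K=o(\epsilon^{-D})$, it can be tuned to $(1+\eta)N(\epsilon)$ for any $\eta>0$, and the constant 1 is optimal even if $\epsilon$ is known. For the maximum norm, every strategy that ignores $\epsilon$ and is either deterministic or non-adaptive loses a factor of at least $1/\ln 2$; this lower bound tends to 2 with the dimension.

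## 1 Introduction

This work deals with the search for **all** optima of a black-box function on $[0,1]^D$ by repeated runs of a local optimizer. Schoenauer, Teytaud and Teytaud [16] assume that each optimum attracts every run started at distance less than $\epsilon$ from it with a step-size less than $\sigma_0$. Their main complexity result [16, Corollary 1] is that $C/\epsilon^D$ Halton restarts with step-sizes below $\sigma_0$ find all optima, and that the order $\epsilon^{-D}$ is optimal. The constant $C$ is left unspecified.

A user who knows $\epsilon$ would start from the centers of a smallest covering by balls of radius $\epsilon$, at a cost of $N(\epsilon)$ restarts. The question is how much more must be paid when $\epsilon$ is unknown. Greedy farthest-point sequences have at most twice the optimal dispersion [8, 15], which gives a factor $2^D$. For the maximum norm, Niederreiter's low-dispersion sequence [13, Chapter 6] gives $(1/\ln2)^D$. One can also try optimal coverings of geometrically increasing sizes. This is the online bidding problem, whose optimal ratios are 4 for deterministic choices and $e$, in expectation, for randomized ones [6]. Similar schedules are analyzed for population sizes in [17].

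None of these methods uses the outputs of the runs. Adapting a radius to the optima already found is a familiar heuristic in MMO, through niche radii [18] or taboo regions [1, 14]. In Lipschitz optimization, AdaLIPO [12] likewise revises an unknown constant when the observations contradict it. We are not aware of a sharp bound on the number of restarts for such a method.

This paper proposes a strategy that scans the domain with randomly shifted coverings, and spends a few extra restarts around each new optimum to test the current mesh. For any $\delta\in(0,1)$ and $\eta>0$, any monotone norm and all small enough $\epsilon$, it finds all $K$ optima after at most
$$(1+\delta+\eta)\,N(\epsilon)+K\ln(1+1/\delta)$$
restarts in expectation, which is the criterion of [16, Proposition 1]. The ratio to $N(\epsilon)$ can thus be made less than $2.59<e$ for all $K$. It can be made arbitrarily close to the optimal value 1 for *sparse* optima, meaning $K=o(\epsilon^{-D})$. For the maximum norm, we also prove that the value 1 cannot be approached without both feedback and randomness.

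Section 2 describes the model and the coverings. Section 3 presents the strategy and proves the upper bound. Section 4 compares it with other possible strategies.

## 2 Mathematical Background

**Notations:** The domain is $\mathcal D=[0,1]^D$. The norm is assumed *monotone*: if $|x_i|\le|y_i|$ for all $i$, then $\|x\|\le\|y\|$. All $\ell_p$ norms are monotone. The dispersion of a sequence $X=(x_1,x_2,\dots)$ is $Disp(X,n)=\sup_{x\in\mathcal D}\min_{i\le n}\|x-x_i\|$. Unless stated otherwise, asymptotic notation refers to $\epsilon\to0$, with $D$ and the norm fixed.

**The restart model.** We use the model of [16], omitting the fitness function from the notation. An *instance* consists of a set $X^*\subset\mathcal D$ of $K$ optima and a measurable map $ES:\mathcal D\times(0,\infty)\to X^*$. The value $ES(x,\sigma)$ is the output of a run from $x$ with step-size $\sigma$. The instance is **$(\epsilon,\sigma_0)$-local** if
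$$z\in X^*,\quad\|x-z\|<\epsilon,\quad\sigma<\sigma_0\quad\Longrightarrow\quad ES(x,\sigma)=z.\tag{1}$$
These are the convergence and strong locality properties of [16]. A starting point outside $\mathcal D$ is clipped coordinatewise. By monotonicity of the norm, Eq. 1 then holds for all $x\in\mathbb R^D$.

A *strategy* chooses the successive pairs $(x,\sigma)$, possibly at random. It is *non-adaptive* if these choices do not depend on earlier outputs. We write $T$ for the number of restarts until every point of $X^*$ has been returned.

**Covering numbers.** Let $N(\epsilon)$ be the least number of open balls of radius $\epsilon$ that cover $\mathcal D$. Subdividing the cube gives $N(\epsilon)\le\lceil\rho/\epsilon\rceil^DN(\rho)$, whence the classical limit [10]
$$\lim_{\epsilon\to0}\epsilon^DN(\epsilon)=\inf_{\rho>0}\rho^DN(\rho)=:\gamma^*>0.\tag{2}$$
For the maximum norm, $N(\epsilon)\sim(2\epsilon)^{-D}$. By Eq. 1, the open $\epsilon$-balls around the optima are disjoint. Comparing volumes gives
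$$K\le(1+o(1))N(\epsilon).\tag{3}$$

**Randomly shifted coverings.** Let $\Gamma\subset\mathbb R^D$ be a periodic set with $\gamma$ points per unit volume, such that every point of $\mathbb R^D$ is at distance at most 1 from $\Gamma$. By repeating and rescaling an optimal covering of $\mathcal D$, we can ensure $\gamma\le(1+\xi)\gamma^*$ for any given $\xi>0$.

As in [7], shift $\Gamma$ by a vector $U$, uniform in a period cell. Let $Y$ be the point of $\Gamma+U$ closest to the origin, with ties broken lexicographically. The function $F(s)=\mathbb P(\|Y\|\le s)$ is continuous, so the *rank* $F(\|Y\|)$ is uniform on $[0,1]$. Moreover,
$$F(s)\ge s^D\qquad(0\le s\le1).\tag{4}$$
Indeed, $F(s)$ is the fraction of space within distance $s$ of $\Gamma$. By the triangle inequality, each Voronoi cell is star-shaped about its center. Contracting all cells by the factor $s$ therefore gives disjoint sets, which lie within distance $s$ of $\Gamma$ and fill a fraction $s^D$ of space.

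For the maximum norm one can take $\Gamma=2\mathbb Z^D$. Then $Y$ is uniform in $[-1,1]^D$ and its rank is $\|Y\|^D$.

## 3 Theoretical Analysis of an Adaptive Restart Strategy

The strategy maintains a *level* $\alpha$, which is its current number of starting points per unit volume. The corresponding radius is $r=(\gamma/\alpha)^{1/D}$.

The principle is the following. If a scan finds an optimum only with probability $q$, then testing that optimum will multiply the level by at least $1/q$ on average. These factors telescope. A tour of the domain begun at level $\alpha$ then finds all optima with probability at least about $\alpha/N(\epsilon)$, so every restart buys its share of the probability of finishing.

**Parameters.** Let $\delta\in(0,1)$ and $\eta>0$, and put $c=1+\delta$. Choose, in this order:

- $\lambda\in(c,2]$ and $\xi>0$ with $(1+\xi)^4\lambda\le c+\eta$, and put $b=1+\lambda/(\lambda-1)$;
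- a set $\Gamma$ as above with $\gamma\le(1+\xi)\gamma^*$;
- an integer $R\ge2$ with $2(1+1/\delta)/(R-1)\le\ln(\lambda/c)$;
- an integer $M\ge b/\xi$, and a partition of $\mathcal D$ into $M$ slabs of width $1/M$ along the first coordinate;
- an initial level $\alpha_1\ge Rb/\xi$ such that, for all $\alpha\ge\alpha_1$ and all $U$, at most $(1+\xi)\alpha/M$ points of $r(\Gamma+U)$ lie within distance $r$ of any given slab.

The last condition holds for large $\alpha_1$, because the period cells of $r\Gamma$ have diameter $O(r)$. None of these choices depends on the instance.

**Definitions:** Fix an optimum $z$, a level $\alpha$, and a round number $t$ with step-size $\sigma_t$.

(i) A **probe of rank $w$** is a restart from $z+rY$, where $Y$ is drawn afresh, conditionally on having rank $w$. It is a *hit* if it returns $z$, and a *miss* otherwise.

(ii) The **first stage** of an audit of $z$ makes one probe at each point of a Poisson process on $(0,1)$ with intensity $1/(c-w)$. The expected number of probes is $\ln(1+1/\delta)$. If there is no miss, the audit is *silent* and returns $Z=1$. Otherwise it raises an *alarm*.

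(iii) After an alarm, the **second stage** makes probes with independent uniform ranks, until it has obtained $R$ hits or made $R2^t$ probes. The audit returns $Z=\lambda/W$, where $W$ is the least rank of a miss in the two stages.

Stopping at a prescribed number of hits is borrowed from inverse binomial sampling [9].

> **Algorithm 1** Audited restarts.
>
> **Require:** any positive step-sizes $\sigma_1\ge\sigma_2\ge\cdots$ tending to 0.
>
> Start in the first slab. In round $t=1,2,\dots$, use level $\alpha_t$ and step-size $\sigma_t$:
>
> 1. *Scan.* Draw a fresh shift $U$. Restart from every point of $r(\Gamma+U)$ within distance $r$ of the current slab.
> 2. *Audit.* Take the optima in the current slab that were returned by this scan and were unknown before this round. Audit them in lexicographic order, stopping after the first audit that raises an alarm.
> 3. *Update.* After an alarm, set $\alpha_{t+1}=\min(Z\alpha_t,\,2^t\alpha_1)$ and stay in the same slab. Otherwise, set $\alpha_{t+1}=\alpha_t$ and move to the next slab, cyclically.

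**Theorem 1 (Complexity of audited restarts).** *Let the norm be monotone, $\delta\in(0,1)$ and $\eta>0$. Put $\kappa=(\gamma/\alpha_1)^{1/D}$. Given $\sigma_0>0$, let $t_0$ be the first $t\ge1$ with $\sigma_t<\sigma_0$. On every $(\epsilon,\sigma_0)$-local instance with $\epsilon\le\kappa2^{-t_0/D}$, Algorithm 1 satisfies*
$$\mathbb E[T]\le(1+\delta+\eta)\,N(\epsilon)+K\ln(1+1/\delta).\tag{5}$$

**Remark 1** If $\epsilon$ exceeds the threshold, Eq. 5 holds with $\epsilon$ replaced by the threshold, since Eq. 1 remains true for smaller radii. For the schedule $\sigma_t=2^{-t/D}$ and $\sigma_0\le1$, the threshold is at least $\kappa\sigma_0/2$.

We assume the hypotheses of Theorem 1 until the end of its proof. Put $A=\gamma\epsilon^{-D}$, the level at which $r=\epsilon$. By Eq. 2 and the condition on $\epsilon$,
$$2^{t_0}\alpha_1\le A\le(1+\xi)N(\epsilon).\tag{6}$$

**Lemma 1 (An audit compensates for the risk of a miss).** *Consider an audit at level $\alpha$ in a round $t\ge t_0$. Let $q$ be the probability that a probe of uniform rank is a hit.*

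1. *Almost surely, every miss has rank at least $\alpha/A$. In particular, $q\ge\min(1,\alpha/A)$.*
2. *If $q\ge2^{-t}$, then $\mathbb E[Z]\ge1/q$.*

**Proof:** If a probe has rank $w<\alpha/A$, then Eq. 4 gives $\|Y\|^D\le w<(\epsilon/r)^D$. The probe is a hit by Eq. 1. This proves the first claim.

For the second, let $a(w)$ be the miss probability at rank $w$, and put
$$\mu(w)=\int_0^wa(v)\,dv,\qquad m=\mu(1)=1-q,\qquad\Lambda(w)=\int_0^w\frac{a(v)}{c-v}\,dv.$$
We may assume $m>0$. Note that $w\le q+\mu(w)$ and $\Lambda(w)\le\mu(w)/\delta$. Since $0\le a\le1$ and $1/(c-v)$ increases with $v$, we have $\Lambda(1)-\Lambda(w)\ge\int_w^{w+m-\mu(w)}dv/(c-v)$. Equivalently,
$$1-e^{\Lambda(w)-\Lambda(1)}\ge\frac{m-\mu(w)}{c-w}.\tag{7}$$

Draw the second stage in advance, independently of the first. Let $G(w)$ be the probability that it contains no miss of rank at most $w$. The function $G$ is non-increasing, with $G(0)=1$. It is a polynomial in $\mu(w)$, hence absolutely continuous. In an infinite stream of probes, the event defining $G(w)$ requires that $R$ hits precede the first such miss, or that no such miss occurs among the first $R2^t$ probes. Thus
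$$G(w)\le\Big(\frac q{q+\mu(w)}\Big)^R+(1-\mu(w))^{R2^t}.\tag{8}$$

The misses of the first stage form a Poisson process with intensity $\Lambda'$. Therefore
$$\mathbb P(\text{alarm and }W>w)=\big(e^{-\Lambda(w)}-e^{-\Lambda(1)}\big)G(w).$$
Differentiating and using Eq. 7, we find that on the alarm event $W$ has density at least
$$\frac{e^{-\Lambda(w)}}{c-w}\Big(a(w)G(w)-(m-\mu(w))G'(w)\Big)=\frac{m\,e^{-\Lambda(w)}}{c-w}\,h(w).$$
Here $h$ is the density of the random variable $V\in[0,1]$ defined by $\mathbb P(V>w)=(1-\mu(w)/m)\,G(w)$.

Since $\lambda>c$, we have $(\lambda/w-1)/(c-w)\ge\lambda/(cw)$. The bounds on $w$ and $\Lambda(w)$, the inequality $q+\mu\le qe^{\mu/q}$ and Jensen's inequality now give
$$\mathbb E[Z-1]\ge\frac{\lambda m}c\,\mathbb E\Big[\frac{e^{-\mu(V)/\delta}}{q+\mu(V)}\Big]\ge\frac{\lambda m}{cq}\exp\Big(-\Big(\frac1\delta+\frac1q\Big)\mathbb E[\mu(V)]\Big).$$
Finally, Eq. 8 and the change of variable $w\mapsto\mu(w)$ give
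$$\mathbb E[\mu(V)]\le\int_0^1a(w)G(w)\,dw\le\frac q{R-1}+\frac1{R2^t}\le\frac{2q}{R-1}.$$
By the choice of $R$, the exponential is at least $c/\lambda$. Hence $\mathbb E[Z-1]\ge m/q=1/q-1$. □

We record some consequences for the levels. Always $\alpha_t\le2^{t-1}\alpha_1$. Since $\lambda\le2$, each alarm multiplies the level by at least $\lambda$. For $t\ge t_0$, an alarm satisfies $Z\alpha_t\le\lambda A$ by Lemma 1. Together with Eq. 6, this gives
$$\alpha_t\le\lambda A\quad\text{for all }t.\tag{9}$$
In particular, the number of alarms is bounded.

Let $t_1>t_0$ be the first $t$ with $2^t\alpha_1\ge\lambda A$. In a round $t\ge t_1$, an alarm sets $\alpha_{t+1}=Z\alpha_t$, and every optimum has $q\ge\alpha_1/A\ge2^{-t}$.

Say that a round **slips** if it has no alarm, although its scan fails to return some previously unknown optimum of the current slab. Let $\mathcal H_t$ be the history before round $t$.

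**Lemma 2 (The level grows enough to pay for slips).** *For $t\ge t_1$,*
$$\mathbb E\big[\alpha_{t+1}\mathbf 1_{\{\text{round }t\text{ does not slip}\}}\mid\mathcal H_t\big]\ge\alpha_t.$$

**Proof:** Condition on $\mathcal H_t$. Let $z_1,\dots,z_n$ be the unknown optima of the current slab, in lexicographic order, and let $q_1,\dots,q_n$ be their hit probabilities. Draw an audit for each of them in advance, independently of each other and of $U$. Let $Z_j$ be the output of audit $j$, and let $P_j$ be the probability that audits $1,\dots,j-1$ are all silent.

Let $E_j$ be the event that the scan returns $z_j$. The point of $r(\Gamma+U)$ closest to $z_j$ is used by the scan and is distributed as $z_j+rY$. Hence $\mathbb P(E_j)\ge q_j$. No independence among the $E_j$ will be needed.

Consider the event that $E_j$ holds, audits $1,\dots,j-1$ are silent, and audit $j$ raises an alarm. These events are disjoint for different $j$, and on the $j$-th one $\alpha_{t+1}=Z_j\alpha_t$. Since the level never decreases, Lemma 1 gives
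$$\mathbb E[\alpha_{t+1}/\alpha_t]-1\ge\sum_jP_j\,q_j\,\mathbb E[Z_j-1]\ge\sum_jP_j(1-q_j).$$

If the round slips, let $j$ be the first index for which $E_j$ fails. Then $z_1,\dots,z_{j-1}$ were all audited, and their audits were silent. So the probability of a slip is at most $\sum_jP_j(1-q_j)$. On a slip $\alpha_{t+1}=\alpha_t$, and subtracting the two bounds proves the lemma. □

**Proof of Theorem 1:** From round $t_1$ on, group the rounds into *visits*, each ending with its first round without alarm. Fix a slab, and let $\tau_j$ be the first round of the $j$-th visit to it. Each $\tau_j$ is a bounded stopping time. Let $B_j$ be the event that some optimum of the instance is still unknown at the beginning of round $\tau_j$.

The rounds $\tau_j,\dots,\tau_{j+1}-1$ include a round without alarm in every slab. If none of them slips, all optima are known afterwards. By Lemma 2, the level, replaced by 0 after the first slip among these rounds, is a submartingale. Optional stopping and Eq. 9 give
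$$\alpha_{\tau_j}\le\lambda A\;\mathbb P\big(B_{j+1}^c\mid\mathcal H_{\tau_j}\big).$$
Multiply by $\mathbf 1_{B_j}$ and take expectations. As $B_{j+1}\subset B_j$, the sum over $j$ telescopes:
$$\sum_j\mathbb E\big[\alpha_{\tau_j}\mathbf 1_{B_j}\big]\le\lambda A\sum_j\big(\mathbb P(B_j)-\mathbb P(B_{j+1})\big)\le\lambda A.\tag{10}$$

Now $T$ is at most the number of restarts made in rounds that begin with some optimum unknown. These restarts are of four kinds.

*Scans that open a visit.* A scan at level $\alpha$ costs at most $(1+\xi)\alpha/M$. Summing Eq. 10 over the $M$ slabs bounds the expected cost by $(1+\xi)\lambda A$.

*Other scans.* The levels of the rounds before $t_1$ sum to less than $2^{t_1-1}\alpha_1<\lambda A$. Every remaining round follows an alarm. The levels of those rounds increase by factors of at least $\lambda$, so by Eq. 9 they sum to at most $\lambda A\cdot\lambda/(\lambda-1)$. The total cost is at most $(1+\xi)\lambda Ab/M\le\xi(1+\xi)\lambda A$.

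*First stages of audits.* Each optimum is audited at most once, with fresh randomness. The expected cost is at most $K\ln(1+1/\delta)$.

*Second stages of audits.* There is at most one per round. Those before round $t_0$ cost at most $R2^{t_0}\le RA/\alpha_1$ in total. For $t\ge t_0$, an alarm implies $\alpha_t\le A$, and the second stage has conditional expected length at most $R/q\le RA/\alpha_t$. The sum of $1/\alpha_t$ over rounds with an alarm is at most $\lambda/((\lambda-1)\alpha_1)$. The expected cost is thus at most $RAb/\alpha_1\le\xi A$.

The terms involving $A$ add up to $((1+\xi)^2\lambda+\xi)A\le(1+\xi)^3\lambda A$. By Eq. 6, this is at most $(1+\xi)^4\lambda N(\epsilon)\le(1+\delta+\eta)N(\epsilon)$. □

**Corollary 1 (Ratio to the covering number).** *Fix a monotone norm and $\sigma_0>0$. With suitable parameters, independent of $\epsilon$, $\sigma_0$ and $K$, Algorithm 1 achieves each of the following bounds on $(\epsilon,\sigma_0)$-local instances, for all small enough $\epsilon$:*

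1. *$\mathbb E[T]\le(1+\eta)N(\epsilon)$ for any prescribed $\eta>0$, if $K=o(\epsilon^{-D})$;*
2. *$\mathbb E[T]\le2.59\,N(\epsilon)$, for every $K$;*
3. *for the Euclidean norm, $\mathbb E[T]\le(1+CD^22^{-D/2})N(\epsilon)$ for every $K$, where $C$ is an absolute constant.*

**Proof:** For the first claim, take both parameters small in Eq. 5, whose last term is $o(N(\epsilon))$. For the second, take $\delta=0.6$, and use Eq. 3 and $1.6+\ln(8/3)<2.581$. For the third, Euclidean ball packings have density at most $(1+D/2)2^{-D/2}$ [3]. The right-hand side of Eq. 3 can therefore be multiplied by this number. Take $\delta=\eta=2^{-D/2}$. □

## 4 Comparative results

This section compares Algorithm 1 with whole classes of strategies. The comparisons use *planted instances*. Given $z_1,\dots,z_k\in\mathcal D$, let a run from $x$ return the first $z_j$ with $\|x-z_j\|<\epsilon$, or the origin if there is none. Call the tuple *separated* if $0,z_1,\dots,z_k$ are at mutual distances at least $2\epsilon$. It then defines an instance with $k+1$ optima that is $(\epsilon,\sigma_0)$-local for every $\sigma_0$. For fixed $k$, independent uniform points are separated with probability $1-o(1)$.

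A point of $\mathcal D$ is *uncovered* by a set $P$ if its distance to $P$ is at least $\epsilon$.

### 4.1 Knowing the radius does not improve the constant

**Lemma 3 (Completing a covering).** *For $\beta\in(0,1)$ there is $C_\beta$ such that the following holds for small $\epsilon$. If a finite set $P$ leaves a volume at most $u$ uncovered, then adding at most $C_\beta u\epsilon^{-D}$ points of $\mathcal D$ brings every point of $\mathcal D$ at distance less than $(1+\beta)\epsilon$ from the set.*

**Proof:** Add a maximal set of points of $\mathcal D$ at distance at least $(1+\beta)\epsilon$ from $P$ and from each other. Let $\ell$ be the diameter of $\mathcal D$. For the added points $y$, the sets $y+\frac{\beta\epsilon}{2\ell}(\mathcal D-y)$ are disjoint, lie in $\mathcal D$, and are uncovered by $P$. Each has volume $(\beta\epsilon/2\ell)^D$. □

**Theorem 2 (The constant 1 is optimal).** *Let the norm be monotone and $\eta\in(0,1)$. There is $k$ such that, for all small $\epsilon$, every strategy has $\mathbb E[T]\ge(1-\eta)N(\epsilon)$ on some separated planted instance with $k+1$ optima. The strategy may be adaptive, randomized, and dependent on $\epsilon$.*

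**Proof:** Put $n=\lfloor(1-\eta/2)N(\epsilon)\rfloor$, and choose $\beta$ with $(1+\beta)^{-D}>1-\eta/2$. By Eq. 2, there is $u\in(0,1)$ such that $n+C_\beta u\epsilon^{-D}<N((1+\beta)\epsilon)$ for small $\epsilon$. By Lemma 3, any $n$ points leave a volume greater than $u$ uncovered.

Draw $z_1,\dots,z_k$ independently and uniformly, and condition on the randomness of the strategy. After each restart, reveal all $z_j$ at distance less than $\epsilon$ from its starting point. After $i\le n$ restarts, let $k_i$ be the number of unrevealed points and $u_i$ the uncovered volume. Given the past, these $k_i$ points are independent and uniform in the uncovered set. So $k_{i+1}$ is binomial with parameters $k_i$ and $u_{i+1}/u_i$, and
$$\mathbb E\big[(1-u/u_{i+1})^{k_{i+1}}\mid\text{past}\big]=(1-u/u_i)^{k_i}.$$
It follows that $\mathbb P(k_n=0)\le(1-u)^k$. For large $k$ and small $\epsilon$, with probability at least $1-\eta/2$ the tuple is separated and $T>n$. Some separated tuple therefore has $\mathbb E[T]\ge(1-\eta/2)^2N(\epsilon)$. □

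### 4.2 Feedback and randomness are both needed

From now on the norm is the maximum norm. Define
$$L_D=\Big(\int_0^1\frac{dy}{1+y^{1/D}}\Big)^{-1}.$$
Then $L_1=1/\ln2\approx1.443$, $L_2=1/(2-2\ln2)\approx1.629$, and $L_D$ increases to 2.

For fixed sequences in dimension one, the constant $1/\ln2$ goes back to de Bruijn and Erdős [4]; see also [13]. A multidimensional lower bound for fixed sequences was given by Larcher and Niederreiter [11]. We have not been able to compare constants with that paper, and the argument below does not use it.

**Lemma 4 (A new cube overlaps the old ones).** *Let $P\subset\mathbb R^D$ be locally finite, with every point of $\mathbb R^D$ at distance at most $d$ from $P$. Let $\epsilon<d<2\epsilon$. In any closed ball $Q$ of radius $\epsilon$, the points at distance at most $\epsilon$ from $P$ have volume at least $(4\epsilon-2d)^D$.*

**Proof:** Translate so that $Q=[-\epsilon,\epsilon]^D$. Let $p_1,\dots,p_n$ be the points of $P$ at distance at most $d$ from $Q$. Choose $s_j\in\{-1,1\}^D$ with $s_{j,i}\,p_{j,i}\ge0$ for all $i$, and put
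$$g_j(x)=\max_i\,s_{j,i}(p_{j,i}-x_i)\le\|p_j-x\|.$$
For $x\in Q$ we have $s_{j,i}(x_i-p_{j,i})\le\epsilon$. Hence, in $Q$, the inequality $g_j(x)\le\epsilon$ implies $\|p_j-x\|\le\epsilon$.

Let $j(x)$ be the first index minimizing $g_j(x)$, and put $\Phi(x)=x+(d-\epsilon)s_{j(x)}$. This move decreases $g_{j(x)}$ by exactly $d-\epsilon$, and every other $g_j$ by at most $d-\epsilon$. So $j(\Phi(x))=j(x)$, and $\Phi$ is injective. Being a piecewise translation, it preserves volume.

On the cube $\|x\|\le2\epsilon-d$ we have $\min_jg_j\le d$. Thus $\Phi$ maps this cube, of volume $(4\epsilon-2d)^D$, into the part of $Q$ where $\min_jg_j\le\epsilon$. □

For a dense sequence $X$ in $\mathcal D$, let $n_X(\rho)$ be the first $n$ with $Disp(X,n)\le\rho$.

**Proposition 1 (No sequence is optimal at all radii).** *For every dense sequence $X$ and every $\epsilon>0$,*
$$\int_\epsilon^{2\epsilon}2D(4\epsilon-2\rho)^{D-1}\,n_X(\rho)\,d\rho\ge1.\tag{11}$$
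*With $(2\rho)^{-D}$ in place of $n_X(\rho)$, the integral equals $1/L_D$.*

**Proof:** Write $d_n=Disp(X,n)$ and $d_0=\infty$. The closed $\epsilon$-balls around the first $n_X(\epsilon)$ points cover the torus $\mathbb R^D/\mathbb Z^D$. Apply Lemma 4 to $P=\{x_1,\dots,x_{n-1}\}+\mathbb Z^D$. For $n\le n_X(\epsilon)$, the $n$-th ball adds a volume of at most
$$(2\epsilon)^D-\max(0,4\epsilon-2d_{n-1})^D=\int_\epsilon^{2\epsilon}2D(4\epsilon-2\rho)^{D-1}\mathbf 1_{\{\rho<d_{n-1}\}}\,d\rho.$$
Exactly $n_X(\rho)$ indices $n$ satisfy $\rho<d_{n-1}$, so summing gives Eq. 11. For the last claim, substitute $y=(2\epsilon/\rho-1)^D$. □

**Theorem 3 (Restricted strategies are slower).** *For the maximum norm, consider a strategy that does not depend on $\epsilon$ and is either deterministic or non-adaptive. For every $\theta<L_D$ there is $k$ such that, for arbitrarily small values of $\epsilon$, some separated planted instance with at most $k+1$ optima has $\mathbb E[T]>\theta(2\epsilon)^{-D}$.*

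**Proof:** Put $C'_\beta=2^DC_\beta/(1-(1+\beta)^{-D})$. Choose $\beta$, and then $u$, in $(0,1)$ so small that
$$\theta':=(1+\beta)^{2D}\big((1+\beta)\theta+C'_\beta u\big)<L_D.$$
Choose $k$ with $(1-u)^k<\beta/(1+\beta)$, and suppose that the conclusion fails.

If the strategy is non-adaptive, let $X$ be its random sequence of starting points. If it is deterministic, let $X$ be the sequence it produces when all runs return the origin. Let $m(\epsilon)$ be the length of the shortest prefix of $X$ that leaves a volume at most $u$ uncovered. We claim that, for small $\epsilon$,
$$\mathbb E[m(\epsilon)]\le(1+\beta)\theta(2\epsilon)^{-D}.\tag{12}$$

In the non-adaptive case, plant $k$ uniform points. Given $X$, with probability at least $1-(1-u)^k-o(1)\ge1/(1+\beta)$ they are separated and $T\ge m(\epsilon)$. This gives Eq. 12.

In the deterministic case, plant a single point $z$ with $\|z\|\ge2\epsilon$. The strategy follows $X$ until it finds $z$. Since $z$ is arbitrary, the first $\lfloor\theta(2\epsilon)^{-D}\rfloor$ points leave only a subset of $[0,2\epsilon)^D$ uncovered. This again gives Eq. 12.

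Now build a sequence $X'$ in stages, with $\epsilon_j=(1+\beta)^{-j}$ and $j$ starting from a large value. At stage $j$, append those of the first $m(\epsilon_j)$ points of $X$ not yet listed, and then the points supplied by Lemma 3 for this prefix and radius $\epsilon_j$. After this stage the dispersion is at most $\epsilon_{j-1}$, and the length is at most $m(\epsilon_j)+C'_\beta u(2\epsilon_j)^{-D}$.

For $\epsilon_{j-1}\le\rho<\epsilon_{j-2}$, Eq. 12 thus gives $\mathbb E[n_{X'}(\rho)]\le\theta'(2\rho)^{-D}$. Taking expectations in Eq. 11 yields $1\le\theta'/L_D$, a contradiction. □

### 4.3 Comparison with fixed sequences in the plane

For $D=2$, the constant $L_2\approx1.629$ is close to the best possible. The following construction also improves on the value $(1/\ln2)^2\approx2.081$ of Niederreiter's sequence. Its staggered scales imitate the random offset of randomized doubling [2, 5, 6].

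**Proposition 2 (A planar sequence).** *For $D=2$ and the maximum norm, there is a sequence $X$ with $n_X(\rho)\le1.75\,(2\rho)^{-2}$ for all small $\rho$.*

**Proof:** Let $s=1+\sqrt2$, and let $\mathcal L$ be the lattice with basis $v_1=(s,1/\sqrt2)$, $v_2=(\sqrt2,s)$. Its determinant is $2s$.

The squares $\mathcal L+[0,s]^2$ cover the plane. Indeed, given $(x,y)$, put $i(j)=\lfloor(x-j\sqrt2)/s\rfloor$ and $h(j)=y-i(j)/\sqrt2-js$. Then $h(j+1)\ge h(j)-s$, and $h(j)\to\mp\infty$ as $j\to\pm\infty$. For the largest $j$ with $h(j)\ge0$, we get $(x,y)-i(j)v_1-jv_2\in[0,s]^2$.

The matrix $J=\mathrm{diag}(\sqrt2,-\sqrt2)$ satisfies $Jv_1=2v_1-v_2$ and $Jv_2=2v_1-2v_2$. So the lattices $J^{-k}\mathcal L$ increase with $k$. Divide $\mathcal D$ into $M$ equal strips, numbered $0\le i<M$. At time $t=k+i/M$, $k\ge0$, cover strip $i$ using the lattice $2^{-i/(2M)}J^{-k}\mathcal L$. It has density $2^t/(2s)$, and squares of side $s2^{-t/2}$ centered at its points cover the plane. Append to $X$, after clipping, the points whose squares meet the strip and which have not yet been listed for it.

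If $2\rho=s2^{-t/2}$, the points listed before time $t+1$ have dispersion at most $\rho$. Since the lattices of each strip are nested, their number is at most
$$\frac{2^t}{2s}\cdot\frac1M\sum_{l=1}^M2^{l/M}+O_M(2^{t/2}).$$
Divide by $(2\rho)^{-2}=2^t/s^2$. The leading constant tends to $s/(2\ln2)<1.742$ as $M\to\infty$, so a large fixed $M$ suffices. □

## 5 Conclusion

This paper has determined the best constant in the restart bound of [16] when the optima are sparse. For every monotone norm and small $\epsilon$, the expected cost can be brought arbitrarily close to the covering number, without knowing the basin radius, the admissible step-size or the number of optima. A strategy that knows these quantities does no better in the worst case. For the maximum norm, no choice of a quasi-random sequence, scrambled or not, reaches this constant.

The analysis has limitations. It keeps the idealized local optimizer of [16], which returns exact optima and always succeeds near them. It counts restarts rather than fitness evaluations, and it does not tell the user when all optima have been found. Theorem 1 is a bound in expectation, whereas the Halton bound of [16] is deterministic; by Theorem 3, randomness cannot be avoided for the maximum norm. The parameters were chosen to keep the proof short, and no experiments were run.

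Two constants remain open. When $K$ is of order $\epsilon^{-D}$, the best ratio is in general only known to lie between 1 and 2.59. For fixed sequences in the plane with the maximum norm, it lies between 1.629 and 1.75.

## References

1. A. Ahrari, K. Deb, and M. Preuss. Multimodal optimization by covariance matrix self-adaptation evolution strategy with repelling subpopulations. *Evolutionary Computation*, 25(3):439–471, 2017.
2. A. Beck and D. J. Newman. Yet more on the linear search problem. *Israel J. Math.*, 8:419–429, 1970.
3. H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.*, 101:605–608, 1929.
4. N. G. de Bruijn and P. Erdős. Sequences of points on a circle. *Proc. Kon. Ned. Akad. Wetensch.*, 52:14–17, 1949.
5. M. Chrobak and C. Kenyon-Mathieu. Competitiveness via doubling. *SIGACT News*, 37(4):115–126, 2006.
6. M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.
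7. R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.*, 13(6):904–914, 1976.
8. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.
9. J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33(3):222–225, 1945.
10. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.
11. G. Larcher and H. Niederreiter. A lower bound for the dispersion of multidimensional sequences. In K. Nagasaka, editor, *Analytic Number Theory and Related Topics*, pages 81–86. World Scientific, 1993.
12. C. Malherbe and N. Vayatis. Global optimization of Lipschitz functions. arXiv:1703.02628, 2017.
13. H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.
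14. J. de Nobel, D. Vermetten, A. V. Kononova, O. M. Shir, and T. Bäck. Avoiding redundant restarts in multimodal global optimization. arXiv:2405.01226, 2024.
15. L. Pronzato and A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. arXiv:2112.10401, 2021.
16. M. Schoenauer, F. Teytaud, and O. Teytaud. A rigorous runtime analysis for quasi-random restarts and decreasing stepsize. In *Artificial Evolution (EA 2011)*. Springer, 2012.
17. L. Schönenberger and H.-G. Beyer. Optimal restart strategies for parameter-dependent optimization algorithms. arXiv:2501.10173, 2025.
18. O. M. Shir and T. Bäck. Niche radius adaptation in the CMA-ES niching algorithm. In *Parallel Problem Solving from Nature – PPSN IX*. Springer, 2006.
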